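# S-Convexity and Gross Substitutability: Short Proofs of the Chen–Li Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li (2022) prove that an upper semicontinuous, coercive utility function that is differentiable and strictly concave on an open domain satisfies gross substitutability if and only if it is S-concave. Their argument passes through the conjugate function. We give a direct proof in which each direction rests on one chain of inequalities and no conjugate appears. We also give a short proof of their conjugacy theorem: a proper, lower semicontinuous S-convex function has a submodular conjugate, and the converse holds under differentiability and strict convexity on an open domain. An example in four variables shows that differentiability cannot be dropped from either result, which disproves their conjecture that the conjugacy extends to all closed convex functions.

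**Keywords:** S-convexity • gross substitutability • submodularity • conjugacy

## 1. Introduction

Goods are substitutes when making some of them more expensive does not reduce the demand for the others. This property, gross substitutability (GS), underlies many results on auctions, market dynamics, and inventory control. It concerns the solutions of a family of optimization problems, so it is useful to be able to recognize it from the utility function itself.

For divisible goods, Chen and Li (2022) provide such a criterion, an exchange property called S-concavity. Their main result has two directions. An upper semicontinuous, coercive, S-concave utility satisfies GS. Conversely, an upper semicontinuous utility satisfying GS is S-concave if it is differentiable and strictly concave on an open domain.

However, their proof of the converse is indirect. It first shows that the domain of the conjugate is a sublattice. It then integrates directional derivatives to obtain a lattice inequality for the conjugate. Finally, it recovers the exchange property through three cases, the last of which has three subcases.

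We replace these three stages with one application of GS. Let $f$ be the negative of the utility. If the exchange property fails at two points, then the gradients $p,q$ of $f$ at those points have a particular sign pattern (Lemma 1). Applying GS to the pair $p\ge p\wedge q$ then produces a point that contradicts strict convexity. The complete equivalence (Theorem 1) takes three short paragraphs and uses no duality, integration, or approximation.

The conjugacy between S-convexity and submodularity is thus not needed for the equivalence, but we prove it as well (Theorem 2). The case analysis becomes a single submodular inequality, and the sublattice lemma gives way to a bound on the slopes of a univariate function. The forward direction follows from Theorem 1 and a limit, without a theory of preservation properties. No result of Chen and Li is used in our proofs. We also show that their differentiability assumption cannot be removed (Proposition 1).

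Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 states the results, whose proofs are in the appendix. Section 5 derives the two comparative statics theorems of Chen and Li, and Section 6 concludes.

## 2. Literature Review

Two lines of research are relevant: discrete convex analysis and the theory of substitutes.

### 2.1. Discrete Convex Analysis

S-convexity generalizes continuous M$^\natural$-convexity, whose conjugacy theory is due to Murota and Shioura (2004). Kashiwabara and Takabatake (2003) treat the corresponding exchange property for down-monotone polyhedra.

Galichon et al. (2026) characterize closed convex functions with submodular conjugates by a different exchange property, in which several coordinates may move at once. To relate it to S-convexity, they invoke the theorems of Chen and Li, and they record the nonsmooth converse as open. We know of no earlier proof of the S-convexity characterization other than that of Chen and Li.

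We keep several ideas from that paper: testing the exchange property to first order, combining submodularity with subgradient inequalities, integrating along parallel segments before passing to the boundary, and regularizing by a quadratic. The piecewise linear function in Section 5 is also theirs.

### 2.2. Gross Substitutability

GS in the form used here goes back to Kelso and Crawford (1982). Fujishige and Yang (2003) identify it with M$^\natural$-concavity for set functions. Its connection with submodularity of the indirect utility appears in Ausubel and Milgrom (2002) and Danilov et al. (2003).

The closest antecedent of our proof of Theorem 1(b) is the inverse isotonicity argument of Galichon et al. (2025, theorem 1 of the arXiv version), which also examines the choice made at $p\wedge q$. Our observation is that a failed exchange gives exactly the sign pattern that such an argument needs.

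The nearest-optimizer argument in Theorems 1(a) and 3(a) is standard in discrete convex analysis (see Murota 2003), and we claim no novelty for it. Our comparisons with Chen and Li rest on their article and its appendix; we have not consulted their online companion.

### 2.3. Notations and Terminologies

We write $p\wedge q$ and $p\vee q$ for the componentwise minimum and maximum, $p^+=p\vee0$, $\mathbf e_i$ for the $i$th unit vector, and $\mathbf e$ for the all-ones vector. Norms are Euclidean. A function $g$ is *submodular* if $g(p\vee q)+g(p\wedge q)\le g(p)+g(q)$ for all $p,q$.

Throughout, $f:\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), and convex. It is *coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We call it *regular* if $\operatorname{dom}f$ is open and $f$ is differentiable and strictly convex there. Put

$$f^*(p)=\sup_x\{p^Tx-f(x)\},\qquad X(p)=\arg\max_x\{p^Tx-f(x)\},\qquad f_\lambda=f+\tfrac\lambda2\|\cdot\|^2 .$$

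Thus $x\in X(p)$ means that $p$ is a subgradient of $f$ at $x$.

We use the following facts from Rockafellar (1970). None of them is needed for Theorem 1.

**(F1)** We have $f^{**}=f$ and $X(p)=\partial f^*(p)$. A proper convex function has a subgradient at every relative interior point of its domain, and it is differentiable wherever it has exactly one subgradient (theorems 12.2, 23.5, 23.4, and 25.1).

**(F2)** If $g$ is proper and convex, $p\in\operatorname{int}\operatorname{dom}g$, and $\varphi(t)=g(p+td)$, then $\partial\varphi(t)=\{d^Tx\mid x\in\partial g(p+td)\}$ for every $t\in\mathbb R$ (theorem 23.9).

**(F3)** If $\varphi:\mathbb R\to(-\infty,\infty]$ is lsc, convex, and finite on $[0,1)$, then $\varphi(1)-\varphi(0)=\int_0^1\varphi'_+(t)\,dt$, where $\varphi'_+$ is the right derivative (corollaries 7.5.1 and 24.2.1).

## 3. S-Convex Function

Suppose $x_i>y_i$. An *exchange direction* for $(x,y,i)$ is either $w=\mathbf e_i$ or a vector $w=\mathbf e_i-\beta\mathbf e_j$ with $\beta>0$ and $x_j<y_j$. Every exchange direction satisfies

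$$(x-y)^Tw>0. \tag{1}$$

**Definition 1** (Chen and Li 2022). The convex function $f$ is *S-convex* if, for all $x,y\in\operatorname{dom}f$ and all $i$ with $x_i>y_i$, some exchange direction $w$ satisfies

$$f(x-\alpha w)+f(y+\alpha w)\le f(x)+f(y)\quad\text{for all sufficiently small }\alpha>0. \tag{S-EXC}$$

In that case, $-f$ is *S-concave*.

A buyer with utility $-f$ who faces prices $\pi$ has demand set $X(-\pi)$. A price increase is therefore a decrease in the argument of $X$, and GS reads as follows.

**Definition 2.** The utility $-f$ satisfies *GS* if, for all $p\ge q$ and $x\in X(p)$, there is $y\in X(q)$ such that $y_k\ge x_k$ for every $k$ with $p_k=q_k$.

## 4. Properties and Characterizations

### 4.1. Gross Substitutability

**Theorem 1.** *Let $f$ be proper, lsc, and convex.*

a. *If $f$ is coercive and S-convex, then $-f$ satisfies GS.*

b. *If $f$ is regular and $-f$ satisfies GS, then $f$ is S-convex.*

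Part (a) is proposition 4 of Chen and Li (2022). Part (b) is what they obtain by combining their proposition 5 and theorem 3. Differentiability enters our proof through the following observation.

**Lemma 1.** *Let $f$ be regular, and let $x,y\in\operatorname{dom}f$ with $x_i>y_i$. If no exchange direction for $(x,y,i)$ satisfies (S-EXC), then $p=\nabla f(x)$ and $q=\nabla f(y)$ satisfy*

$$p_i\le q_i,\qquad\text{and}\qquad x_k\ge y_k\ \text{ whenever }\ p_k<q_k. \tag{2}$$

### 4.2. Conjugacy

**Theorem 2.** *Let $f$ be proper, lsc, and convex.*

a. *If $-f$ satisfies GS, then $f^*$ is submodular.*

b. *If $f$ is S-convex, then $f^*$ is submodular.*

c. *If $f$ is regular and $f^*$ is submodular, then $f$ is S-convex.*

Parts (b) and (c) are theorems 2 and 3 of Chen and Li (2022). Part (a) is their proposition 5, because the concave conjugate of $-f$ is $\pi\mapsto-f^*(-\pi)$. For regular coercive $f$, the three properties are therefore equivalent.

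**Remark 1.** The statement of their proposition 5 does not mention concavity of the utility, although its proof uses it. The assumption cannot simply be omitted. Let $u(0,0)=0$, let $u(t,t)=-1$ for $t\ge1$, and let $u=-\infty$ elsewhere. This utility is upper semicontinuous. Its demand set is $\{0\}$ when $\pi_1+\pi_2\ge0$ and is empty otherwise, so GS holds. Its concave conjugate is finite exactly on that half-plane, which is not a sublattice, so the conjugate is not supermodular.

### 4.3. The Role of Differentiability

Chen and Li conjecture that Theorem 2(c) holds for all lsc convex functions. The next result, which is independent of the proofs above, shows that neither Theorem 1(b) nor Theorem 2(c) holds without differentiability.

**Proposition 1.** *There is a strongly convex $f:\mathbb R^4\to\mathbb R$ such that $f^*$ is submodular and $-f$ satisfies GS, but $f$ is not S-convex.*

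## 5. Applications

The same arguments give theorems 6 and 7 of Chen and Li (2022) on nonincreasing optimal solutions. We state them for minimization.

A function $F$, not necessarily convex, is *SSQS-convex* if, for all $x,y\in\operatorname{dom}F$ and all $i$ with $x_i>y_i$, some exchange direction $w$ has the following property. For all small $\alpha>0$, either one of the differences $F(x-\alpha w)-F(x)$ and $F(y+\alpha w)-F(y)$ is negative, or both are zero.

**Theorem 3.**

a. *Let $F:\mathbb R^m\times\mathbb R^n\to(-\infty,\infty]$ be lsc and SSQS-convex, let $B$ be a closed, possibly unbounded box, and let $A(s)=\arg\min_{a\in B}F(s,a)$. Suppose $s\le s'$ and both minima are finite and attained. Then each $a\in A(s)$ satisfies $a\ge a'$ for some $a'\in A(s')$, and each $a'\in A(s')$ satisfies $a\ge a'$ for some $a\in A(s)$.*

b. *Let $f$ be proper, lsc, convex, and regular. Suppose that, for every $\lambda>0$ and every separable convex $h:\mathbb R^n\to\mathbb R$, the minimizer $z(t)$ of $f_\lambda(t+z)+h(z)$ is nonincreasing in $t$. Then $f$ is S-convex.*

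**Proof.** (a) Given one of $a\in A(s)$ and $a'\in A(s')$, choose the other as near to it as possible. Suppose $a'_i>a_i$, and apply the definition to $(s',a')$ and $(s,a)$. Because $s'\ge s$, the exchange direction has the form $(0,w)$. For small $\alpha>0$, both $a'-\alpha w$ and $a+\alpha w$ lie in $B$, so neither objective value can fall. Hence both points are optimal. By (1), this contradicts the nearest-point choice.

(b) Fix $\lambda>0$ and $p\ge q$. Let $x$ and $y$ be the unique maximizers of $p^Tz-f_\lambda(z)$ and $q^Tz-f_\lambda(z)$. Suppose $p_i=q_i$ and $x_i>y_i$, and set

$$h(z)=\sum_k\max\{-p_kz_k,\,-q_kz_k\}.$$

We have $h(z)\ge-p^Tz$, with equality for $z\le0$. Hence $z(t)=x-t$ at $t=x\vee y$. Likewise $h(z)\ge-q^Tz$, with equality on $\mathbb R\mathbf e_i$. Hence $z(t')=y-t'$ at $t'=y+(x_i-y_i)\mathbf e_i$. Now $t'\le t$ but $z_i(t')<0=z_i(t)$, a contradiction.

Thus $-f_\lambda$ satisfies GS, and $f_\lambda^*$ is submodular by Theorem 2(a). As $\lambda\downarrow0$, $f_\lambda^*$ increases to $f^*$, so Theorem 2(c) applies. □

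## 6. Conclusion

For regular coercive functions, the equivalence of GS and S-concavity follows from one nearest-point argument and one comparison at the meet of two gradients. Proposition 1 shows that the equivalence fails for general nonsmooth functions. We do not determine whether strict convexity can be dropped from Theorem 2(c) when differentiability is kept, or whether that implication holds for indicator functions of closed convex sets.

## Appendix. Proofs

**Proof of Lemma 1.** The derivative of $f(x-\alpha w)+f(y+\alpha w)$ at $\alpha=0$ is $(q-p)^Tw$. A negative derivative would give (S-EXC), so $(q-p)^Tw\ge0$ for every exchange direction. Taking $w=\mathbf e_i$ gives $p_i\le q_i$. If $x_k<y_k$, taking $w=\mathbf e_i-\beta\mathbf e_k$ and letting $\beta\to\infty$ gives $p_k\ge q_k$. □

**Proof of Theorem 1.** (a) Let $p\ge q$ and $x\in X(p)$. Because $f$ is coercive and lsc, $X(q)$ is nonempty and closed. Let $y$ be a point of $X(q)$ nearest to $x$. Suppose $p_i=q_i$ and $x_i>y_i$, and take $w$ from (S-EXC). For small $\alpha>0$,

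$$f(y+\alpha w)-f(y)\le f(x)-f(x-\alpha w)\le\alpha p^Tw\le\alpha q^Tw.$$

The second inequality uses $x\in X(p)$, and the third uses $p\ge q$ and $p_i=q_i$. Hence $y+\alpha w\in X(q)$. By (1), this point is nearer to $x$ than $y$ is when $\alpha$ is small, a contradiction.

(b) Suppose $f$ is not S-convex, and take $x,y,i,p,q$ as in Lemma 1. Applying GS to $p\ge p\wedge q$ gives $z\in X(p\wedge q)$ with $z_k\ge x_k$ whenever $p_k\le q_k$. By (2), $z_i\ge x_i>y_i$, so $z\ne y$. Also by (2), $z_k\ge y_k$ in every coordinate where $q$ exceeds $p\wedge q$. Therefore

$$f(z)-f(y)\le(p\wedge q)^T(z-y)\le q^T(z-y).$$

Because $q=\nabla f(y)$ and $z\neq y$, this contradicts strict convexity. □

**Proof of Theorem 2.** Write $g=f^*$.

(a) By (F1), $X$ is nonempty at some point. By GS, it is nonempty at every smaller point, so $\operatorname{dom}g$ has nonempty interior. First let $p\in\operatorname{int}\operatorname{dom}g$ and $q\in\operatorname{dom}g$, and put

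$$d=(q-p)^+,\qquad\varphi(t)=g(p+td),\qquad\psi(t)=g\big((p\wedge q)+td\big).$$

Because $X(p)\ne\emptyset$, GS gives $X(p\wedge q)\ne\emptyset$. Thus $\psi(0)$ and $\psi(1)=g(q)$ are finite, and $\psi$ is finite on $[0,1]$. The submodular inequality to be proved is $\varphi(1)-\varphi(0)\le\psi(1)-\psi(0)$.

By (F2), each $\sigma\in\partial\varphi(t)$ equals $d^Tx$ for some $x\in X(p+td)$. The points $p+td\ge(p\wedge q)+td$ agree on the support of $d$. Hence GS gives $y\in X((p\wedge q)+td)$ with $d^Ty\ge\sigma$. Because $d^Ty\in\partial\psi(t)$,

$$\sigma\le\psi'_+(t)\qquad\text{for all }t\in[0,1)\text{ and }\sigma\in\partial\varphi(t). \tag{3}$$

This bound forces $\varphi$ to be finite on $[0,1)$. Indeed, suppose $\varphi(\tau)=\infty$ with $0<\tau<1$. For every $\sigma\ge\varphi'_+(0)$, the function $\sigma t-\varphi(t)$ attains its maximum over $\mathbb R$ at some $t\in[0,\tau)$, and then $\sigma\in\partial\varphi(t)$. By (3), all these $\sigma$ are at most $\psi'_+(\tau)<\infty$, which is impossible. Now (3) gives $\varphi'_+\le\psi'_+$ on $[0,1)$, and (F3) yields the required inequality.

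For an arbitrary $p\in\operatorname{dom}g$, choose $r\in\operatorname{int}\operatorname{dom}g$. The point $p_\varepsilon=(1-\varepsilon)p+\varepsilon r$ is interior for $0<\varepsilon<1$, so

$$g(p_\varepsilon\vee q)+g(p_\varepsilon\wedge q)\le(1-\varepsilon)g(p)+\varepsilon g(r)+g(q).$$

Let $\varepsilon\downarrow0$ and use the lower semicontinuity of $g$.

(b) By (1), every exchange direction satisfies $\|x-\alpha w\|^2+\|y+\alpha w\|^2\le\|x\|^2+\|y\|^2$ for small $\alpha>0$. Hence $f_\lambda$ is S-convex for $\lambda>0$. It is coercive because $f$ has an affine minorant. By Theorem 1(a) and part (a), $f_\lambda^*$ is submodular. Interchanging the suprema over $x$ and $\lambda$ shows that $f_\lambda^*\uparrow f^*$ as $\lambda\downarrow0$. Thus $f^*$ is submodular.

(c) Suppose $f$ is not S-convex. Take $x,y,i,p,q$ as in Lemma 1, and put $d=(q-p)^+$. By (2), $(x-y)^Td\ge0$. Because $p_i\le q_i$, the join and meet of $p$ and $q+t\mathbf e_i$ are $p+d+t\mathbf e_i$ and $q-d$ for every $t>0$. Submodularity and the subgradients $x\in\partial g(p)$ and $y\in\partial g(q)$ give

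$$g(p)+g(q+t\mathbf e_i)\ge g(p+d+t\mathbf e_i)+g(q-d)\ge g(p)+g(q)+(x-y)^Td+tx_i.$$

Hence $g(q+t\mathbf e_i)-g(q)\ge tx_i$. Strict convexity gives $X(q)=\{y\}$, so $\nabla g(q)=y$ by (F1). Dividing by $t$ and letting $t\downarrow0$ gives $y_i\ge x_i$, a contradiction. □

**Proof of Proposition 1.** We construct two points at which different pairs of subgradients rule out different exchange directions. Take the orthogonal vectors

$$b_1=(1,-1,-1,1),\qquad b_2=(1,-1,1,-1),\qquad b_3=(1,1,-1,-1).$$

For a large constant $M$, put $\theta=\mathbf e^Tp/(4M)$ and $(\ell_1,\ell_2,\ell_3)=(5+\theta,\,5-\theta,\,3)$. Define

$$g(p)=\sum_{k=1}^3\frac{(b_k^Tp)^2}{8\ell_k}\quad\text{on}\quad L=\{p\mid |p_i|\le2M+110,\ |p_i-p_j|\le110\text{ for all }i,j\},$$

and let $g=\infty$ elsewhere. The set $L$ is a compact convex sublattice, and $|\theta|\le2+110/M$ on it. With $v_k=b_k^Tp/(4\ell_k)$, the formula for $g$ has derivatives

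$$\nabla g=\sum_k\big(v_kb_k-2v_k^2\nabla\ell_k\big),\qquad\nabla^2g=\sum_k\frac{(b_k-4v_k\nabla\ell_k)(b_k-4v_k\nabla\ell_k)^T}{4\ell_k}.$$

In particular, $g$ is lsc and convex.

Each off-diagonal entry of $\sum_kb_kb_k^T/\ell_k$ is one of the numbers $1/\ell_k$ minus the other two. For $|\theta|\le2$, it is at most $1/3-2/5=-1/15$. On $L$, the $v_k$ remain bounded as $M\to\infty$, and $\nabla\ell_k=O(1/M)$. Hence the off-diagonal entries of $\nabla^2g$ are at most $-1/60+O(1/M)$, uniformly on $L$. Fix $M$ so large that they are negative. For $p,q\in L$, put $d=(q-p)^+$ and $d'=(p-q)^+$. These vectors are nonnegative with disjoint supports, so

$$g(p\vee q)+g(p\wedge q)-g(p)-g(q)=\int_0^1\!\!\int_0^1d^T\nabla^2g\big((p\wedge q)+td+t'd'\big)\,d'\,dt\,dt'\le0.$$

Thus $g$ is submodular.

Let $f=g^*+\|\cdot\|^2/20$. This function is finite and strongly convex, so $f^*$ is finite and differentiable. Moreover, $f^*(p)=\min_r\{g(r)+5\|p-r\|^2\}$ (Rockafellar 1970, theorem 16.4). The minimand is submodular in $(p,r)$, and evaluating it at the join and meet of two minimizing pairs shows that $f^*$ is submodular. Each partial derivative of $f^*$ is therefore nonincreasing in the other coordinates. Because $X(p)=\{\nabla f^*(p)\}$, this is GS for $-f$.

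Now let $x=-4b_1-4b_2+9b_3=(1,17,-9,-9)$ and $y=0$. Consider the following points of $L$:

$$\begin{aligned}p&=2M\mathbf e+(-13,67,-11,-43),&\qquad q&=(2M-12)\mathbf e,\\ p'&=-2M\mathbf e+(-13,67,-43,-11),&\qquad q'&=(-2M-12)\mathbf e.\end{aligned}$$

At both $p$ and $p'$, we have $(v_1,v_2,v_3)=(-4,-4,9)$. Because $\nabla\ell_1+\nabla\ell_2=0$ and $\nabla\ell_3=0$, the gradient there is $x$. At $q$ and $q'$, the gradient is $0$. By (F1), $p+x/10$ and $p'+x/10$ belong to $\partial f(x)$, and $q$ and $q'$ belong to $\partial f(y)$.

For $w=\mathbf e_1-\beta\mathbf e_3$ with $\beta\ge0$, and for every $\alpha>0$, the subgradient inequalities give

$$f(x-\alpha w)+f(y+\alpha w)-f(x)-f(y)\ge\alpha\,(q-p-x/10)^Tw=\alpha(9+\beta)/10>0.$$

For $w=\mathbf e_1-\beta\mathbf e_4$, the pair $p',q'$ gives the same bound. These vectors exhaust the exchange directions for $(x,y,1)$, so $f$ is not S-convex. □
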